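# Calibrated Neyman Allocation: Minimax Regret for Regression-Adjusted Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose an adaptive experimental design, calibrated Neyman allocation (CNA), that learns treatment probabilities and a regression adjustment together. Covariates and bounded potential outcomes are arbitrary fixed sequences, and there may be any number of arms. Theoretically, we reduce Neyman regret to the regret of ordinary online least squares. Against $N$ nonadaptive designs on $T$ units, CNA has regret of order $\min\{\alpha^{-2}\log N,\ T^{2/3}\log^{1/3}N\}$, where $\alpha$ is the overlap of the competitor. This bound is minimax optimal, does not depend on the number of arms, and is attained without knowing $\alpha$. For $\nu$-Hölder propensities and predictors on $[0,1]^d$, the minimax regret is $T^{(2\nu+d)/(3\nu+d)}$. It falls to $T^{d/(2\nu+d)}$ under constant overlap when $\nu>d/2$. We also characterize the predictor classes that admit sublinear regret. Computationally, CNA runs in polynomial time for linear predictors. There its regret is logarithmic under constant overlap, with no eigenvalue condition on the covariates.

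## 1. Introduction

We consider a sequential experiment with $T\ge2$ units and $K$ arms. Unit $t$ has a covariate $x_t\in\mathcal X$ and potential outcomes $y_t\in[0,1]^K$. We work in the design-based framework, so both sequences are deterministic and otherwise arbitrary. The target is $\tau=\sum_t\mathbf Cy_t$, where $\mathbf C\in\mathbb R^{q\times K}$ is a contrast matrix with nonzero columns $c_k$. We write $b_k=\|c_k\|_2$ and scale $\mathbf C$ so that $\sum_kb_k=1$. The *two-arm problem* is the case $\mathbf C=(1/2,-1/2)$.

After seeing $x_t$, a design chooses a positive probability vector $p_t$ and predictions $m_t\in\mathbb R^K$. It draws an arm $Z_t\sim p_t$ and observes only $y_{tZ_t}$. The augmented inverse propensity weighted (AIPW) estimator is

$$\widehat\tau=\sum_{t=1}^T\Big(\mathbf Cm_t+c_{Z_t}\frac{y_{tZ_t}-m_{tZ_t}}{p_{tZ_t}}\Big).$$

Its error is a sum of martingale differences. It is therefore unbiased, with variance

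$$V=\mathbb E\|\widehat\tau-\tau\|_2^2=\mathbb E\sum_{t=1}^Tv_t(p_t,m_t),\qquad v_t(p,m)=(y_t-m)^\top\mathbf Q(p)(y_t-m),\tag{1}$$

where $\mathbf Q(p)=\operatorname{diag}(b_k^2/p_k)-\mathbf C^\top\mathbf C\succeq0$.

A *rule* $e=(\pi,f)$ is a nonadaptive design that uses $p_t=\pi(x_t)$ and $m_t=f(x_t)$. We denote its variance by $V(e)$. It has *overlap* $\alpha\in(0,1]$ if $\pi_k(x)\ge\alpha b_k$ for all $x$ and $k$. The *Neyman regret* against a class $\mathcal E$ of rules is $V-\inf_{e\in\mathcal E}V(e)$. Some authors divide this quantity by $T$.

One line of work treats two arms without adjustment, that is, $m_t=f=0$. Dai et al. (2023) obtain regret $T^{1/2+o(1)}$ against constant propensities. Under stronger boundedness conditions, Noarov et al. (2025) obtain nearly logarithmic regret, and $\widetilde O(\sqrt T)$ regret on each of several overlapping groups. Both papers assume lower bounds on the outcomes that force the best rule to have overlap.

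Chen et al. (2025) add linear adjustment, which makes (1) nonconvex in $(p,m)$. For two arms they obtain regret $O(R\sqrt T)$, where $R=\max_t\|x_t\|_2$. They assume regular covariates, residual variances bounded away from zero, and bounded fourth moments. A recent preprint studies two-arm linear adjustment under differential privacy (arXiv:2612.46313). Nonparametric adjustment has been analyzed for independent and identically distributed units (Kato et al., 2020; Li et al., 2024).

To our knowledge, two questions remain open in the design-based framework. (i) What is the optimal regret for general classes of predictors and covariate-dependent propensities, and for more than two arms? (ii) How does it depend on overlap, and must the overlap be known?

We answer both for bounded outcomes. The table gives our rates. Those in the first and last rows have matching lower bounds.

| Class of rules | Overlap $\alpha$ | No overlap condition |
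|---|---|---|
| $N$ arbitrary rules | $\alpha^{-2}\log N$ | $T^{2/3}\log^{1/3}N$ |
| Constant $\pi$, linear $f$ on $\mathbb R^d$ | $\alpha^{-2}Kd\log T$ | $T^{2/3}(Kd\log T)^{1/3}$ |
| $\nu$-Hölder $\pi$ and $f$ on $[0,1]^d$ | $T^{d/(2\nu+d)}$ for fixed $\alpha$ and $\nu>d/2$ | $T^{(2\nu+d)/(3\nu+d)}$ |

We describe the design in §2, state its guarantees in §3, and give its implementation in §4. We discuss related techniques and limitations in §5.

**Notation:** We write $A\lesssim B$ if $A$ is at most a universal constant times $B$. For $\varepsilon\in[0,1]$, $\mathcal P_\varepsilon$ is the set of positive probability vectors with $p_k\ge\varepsilon b_k$ for all $k$. We call $\varepsilon$ the *floor*.

## 2. Method

Suppose first that the squared residuals $s_k=(y_k-m_k)^2$ were known. The part of (1) that depends on $p$ would then be $J_s(p)=\sum_kb_k^2s_k/p_k$. For $s\in[0,1]^K$, define

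$$J_s^\varepsilon=\inf_{p\in\mathcal P_\varepsilon}J_s(p),\qquad\text{so that}\qquad J_s^0=\Big(\sum_kb_k\sqrt{s_k}\Big)^2.$$

Without a floor, the best allocation weights each arm by its own residual scale (Neyman, 1934). For $\varepsilon>0$, let $p^\varepsilon(s)$ be a minimizer. The price of the floor is $J_s^\varepsilon-J_s^0$. It lies in $[0,1]$, because $J_s(b)\le1$.

CNA forecasts both the outcomes and the squared residuals. Two online regression algorithms try to predict the errors of these forecasts, and the forecasts are chosen so that neither algorithm succeeds. The following lemma, proved in §4, makes this possible.

**Lemma 1** *For any map $G:[0,1]^K\to[-1,1]^K$, one can use $4KT^2$ evaluations of $G$ to sample $\theta\in[0,1]^K$ such that*

$$\mathbb E\sum_kb_kG_k(\theta)(u_k-\theta_k)\le\frac1{2T}\quad\text{for all }u\in[0,1]^K.$$

The two regression algorithms are deterministic. They take inputs in $\mathcal X\times\{1,\dots,K\}\times[0,1]^K$ and make predictions in $[-1,1]$. We denote their current prediction functions by $\widehat g$ and $\widehat h$, and a known bound on their regret by $\Lambda\ge1$.

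The design runs in phases $i=1,2,\dots$. Phase $i$ restarts both algorithms and uses the floor $\varepsilon=2^{-i}$. Each round proceeds as follows, with fresh randomness in every step.

1. Sample $m_t$ by Lemma 1 with $G_k(m)=\widehat g(x_t,k,m)$.
2. Sample $s_t$ by Lemma 1 with $G_k(s)=\widehat h(x_t,k,s)$.
3. Set $p_t=p^\varepsilon(s_t)$, draw $k=Z_t$, and observe $r=y_{tk}-m_{tk}$.
4. With probability $\varepsilon b_k/p_{tk}$, give the first algorithm the input $(x_t,k,m_t)$ and the label $r$.
5. With probability $\varepsilon b_k(r^2+s_{tk})/(2p_{tk})$, give the second algorithm the input $(x_t,k,s_t)$ and the label $(r^2-s_{tk})/(r^2+s_{tk})$.
6. Set $D_t=J_{s_t}^\varepsilon-J_{s_t}^0$. End the phase if the sum of its $D_t$'s has reached $80\Lambda/\varepsilon^2$.

Step 6 removes the need to know the overlap. A lower floor makes learning more expensive, so the design lowers it only after the current floor has proved costly. A rule with much larger overlap has by then incurred a still larger cost, and the difference pays for the next phase.

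## 3. Statistical Properties

The analysis associates two test functions with each rule.

**Definition 2** *Let $e=(\pi,f)$ have overlap $\alpha$. Put $\kappa=\min\{\alpha,\varepsilon\}$ and $\psi(z)=1-\sqrt{1-z/4}$. The tests of $e$ at floor $\varepsilon$ are*

$$g_e(x,k,m)=\frac{\alpha}{2b_k}\big[\mathbf Q(\pi(x))(f(x)-m)\big]_k,\qquad h_e(x,k,s)=\psi\Big(\frac{\kappa b_k}{p_k^\varepsilon(s)}-\frac{\kappa b_k}{\pi_k(x)}\Big).$$

The argument of $\psi$ lies in $[-1,1]$, so $|h_e|\le1$. If $f$ takes values in $[0,1]^K$, we call the rule *bounded*. In that case $|g_e|\le(1+\alpha)/2\le1$ as well.

**Assumption 1** *Each $e\in\mathcal E$ is assigned an overlap $\alpha_e>0$ that it satisfies. At every floor, and on every sequence of at most $T$ examples with labels in $[-1,1]$, the cumulative squared error of the first algorithm exceeds that of each $g_e$ by at most $\Lambda$. The same holds for the second algorithm and each $h_e$.*

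This is the usual full-information guarantee for online least squares. It places no condition on the outcomes of the experiment.

### 3.1 Main Result

**Theorem 3** *Under Assumption 1, CNA satisfies*

$$V\le V(e)+\frac{900\,\Lambda}{\alpha_e^2}\qquad\text{for all }e\in\mathcal E.$$

The proof is in Appendix A. The comparison is with the exact variance $V(e)$, with leading constant one, although $V(e)$ involves products of outcomes that are never observed together. We now choose the regression algorithms for specific classes.

### 3.2 Finite Classes

**Corollary 4** *Let $\mathcal E$ consist of $N$ bounded rules, with $1\le\log_2N\le T$. Let $\alpha_e=\inf_{x,k}\pi_k(x)/b_k$, which may be zero. A single instance of CNA satisfies*

$$V-V(e)\lesssim\min\Big\{\frac{\log N}{\alpha_e^2},\ T^{2/3}\log^{1/3}N\Big\}\qquad\text{for all }e\in\mathcal E.$$

When the overlap is known, the guarantee also holds within subpopulations.

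**Corollary 5** *Let $\mathcal E$ consist of $N$ bounded rules with overlap $\alpha$, and let $\mathcal G$ be a finite family of subsets of $\mathcal X$. With the floor held at $\varepsilon=\alpha$ and Step 6 omitted, an instance of CNA satisfies*

$$\mathbb E\sum_{t:\,x_t\in G}\big[v_t(p_t,m_t)-v_t(\pi(x_t),f(x_t))\big]\lesssim\frac{\log(2N|\mathcal G|)}{\alpha^2}$$

*for all $G\in\mathcal G$ and $(\pi,f)\in\mathcal E$.*

Both proofs are in Appendix B. For this groupwise criterion, the bound of Noarov et al. (2025) is $\widetilde O(\sqrt T)$ with two arms and no adjustment.

### 3.3 Linear Adjustment

Let $x_t\in\mathbb R^d$ with $\|x_t\|_2\le R$. Let $\beta_k$ be a least squares fit of $(y_{tk})_t$ on $(x_t)_t$, with residuals $r^*_{tk}$, and put $\sigma_k^2=T^{-1}\sum_t(r^*_{tk})^2$. By the normal equations, these fits minimize $V(\pi,f)$ over linear $f$ for every constant $\pi$. The infimum over constant $\pi$ is therefore

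$$V^*=T\Big(\sum_kb_k\sigma_k\Big)^2-\sum_t\|\mathbf Cr_t^*\|_2^2.$$

It corresponds to $\pi_k^*\propto b_k\sigma_k$, whose overlap is $\alpha^*=\min_k\sigma_k/\sum_jb_j\sigma_j$. If every $\sigma_k$ vanishes, we take $\pi^*=b$ and $\alpha^*=1$.

**Corollary 6** *Suppose that $\max_k\|\beta_k\|_2\le W$, and let $L=Kd\log(T(1+RW))$. Given $R$ and $W$, CNA can be implemented with $\operatorname{poly}(K,d,T)$ operations so that*

$$V-V^*\lesssim\min\{L/(\alpha^*)^2,\ T^{2/3}L^{1/3}+L\}.$$

The proof is in Appendix C. For two arms with residual variances bounded below and $W$ polynomial in $T$, this is $O(d\log(T(1+R)))$. The bound of Chen et al. (2025) is $O(R\sqrt T)$.

### 3.4 Nonparametric Adjustment

Call two bounded rules *$\delta$-close* if $|\pi_k(x)-\pi'_k(x)|\le\delta b_k$ and $|f_k(x)-f'_k(x)|\le\delta$ for all $x$ and $k$. Let $N(\delta)$ be the corresponding covering number of $\mathcal E$.

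Let $\mathcal H$ be the set of functions $[0,1]^d\to[0,1]$ whose derivatives up to order $\ell=\lceil\nu\rceil-1$ are bounded by one, with those of order $\ell$ being $(\nu-\ell)$-Hölder with constant one. Let $\mathcal E_{\mathcal H}$ contain the rules for which every $\pi_k$ and $f_k$ lies in $\mathcal H$. Let $\mathcal E_{\mathcal H}^\alpha$ be its subclass with overlap $\alpha$.

**Corollary 7** *For any class of bounded rules and any $\delta\in(0,1/2]$, an instance of CNA has regret*

$$V-\inf_{e\in\mathcal E}V(e)\lesssim\delta T+\delta^{-2}\log(2N(\delta)).\tag{2}$$

*In particular, regret $O(T^{(2\nu+d)/(3\nu+d)})$ is attainable against $\mathcal E_{\mathcal H}$ for every $\nu>0$. For $\nu>d/2$, regret $O(T^{d/(2\nu+d)})$ is attainable against $\mathcal E_{\mathcal H}^\alpha$. The constants in these two rates depend on $\nu$, $d$ and $\mathbf C$, and the second also on $\alpha$.*

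The proof is in Appendix B.

### 3.5 Lower Bounds

**Theorem 8** *In the two-arm problem, the worst-case regret of every adaptive AIPW design obeys the following bounds.*

*(a) For $\alpha\in(0,1/4]$ and $1\le\log_2N\le T$, there is a class of at most $N$ bounded rules with overlap $\alpha$ against which it is $\gtrsim\min\{\alpha^{-2}\log N,\ T^{2/3}\log^{1/3}N\}$.*

*(b) Against $\mathcal E_{\mathcal H}$, it is $\Omega(T^{(2\nu+d)/(3\nu+d)})$.*

*(c) Against $\mathcal E^\alpha_{\mathcal H}$, for any $\alpha\in(0,1]$, it is $\Omega(T^{d/(2\nu+d)})$.*

The proof is in Appendix D. Finally, we determine when the optimal variance can be approached at all. A class $\mathcal F\subseteq[0,1]^{\mathcal X}$ *$\delta$-shatters* a binary tree with node labels $(x,z)$ if the following holds for every path. Some $f\in\mathcal F$ has $f(x)\ge z+\delta/2$ wherever the path turns right, and $f(x)\le z-\delta/2$ wherever it turns left. The sequential fat-shattering dimension at scale $\delta$ is the supremum of the depths of such trees (Rakhlin et al., 2015).

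**Corollary 9** *In the two-arm problem, let $\mathcal E$ contain all rules with constant $\pi$ and with $f_1,f_2\in\mathcal F$. The minimax Neyman regret is $o(T)$ if and only if the sequential fat-shattering dimension of $\mathcal F$ is finite at every scale.*

The proof is in Appendix E.

## 4. Computational Algorithm

### 4.1 Sampling the Forecasts

We prove Lemma 1 by the projected gradient argument of Zinkevich (2003). Let $n=4KT^2$, $\eta=1/(2T)$ and $H_k=b_kG_k$, so that $\|H\|_2\le1$. Start at $\theta^1=0$, and let $\theta^{j+1}$ be the projection of $\theta^j+\eta H(\theta^j)$ onto $[0,1]^K$. For every $u\in[0,1]^K$,

$$\|\theta^{j+1}-u\|_2^2\le\|\theta^j-u\|_2^2-2\eta\langle H(\theta^j),u-\theta^j\rangle+\eta^2.$$

Summing over $j$ gives

$$\frac1n\sum_{j=1}^n\langle H(\theta^j),u-\theta^j\rangle\le\frac K{2\eta n}+\frac\eta2=\frac1{2T}.$$

A uniformly chosen iterate therefore has the required property.

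### 4.2 Computing the Allocation

For $s\ne0$, the optimality conditions give $p_k^\varepsilon(s)=b_k\max\{\varepsilon,\sqrt{s_k}/\lambda\}$. The normalizing constant $\lambda$ is found by sorting the $s_k$'s. For $s=0$ we take $p^\varepsilon(s)=b$. A round thus uses $O(K^2T^2)$ evaluations of the prediction functions and at most two regression updates.

## 5. Discussion and Conclusion

Choosing forecasts to defeat a family of tests is the idea of defensive forecasting (Vovk et al., 2005). Chernov and Vovk (2009) use it to compete under several losses at once, and Gupta et al. (2022) calibrate means and moments online. Garg et al. (2024) reduce multicalibration to online regression. Lemma 1 is an instance of the expected variational inequalities of Zhang et al. (2025). We add the tests that control the exact AIPW variance under partial feedback, the self-tuning floor, and the resulting rates.

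The exponent $2/3$ is known for sampling problems without covariates. Borsos et al. (2018) attain it in online variance reduction, and Carpentier and Munos (2012) prove a corresponding lower bound for stratified sampling. Our Lemma 12 likewise exploits an arm of small variance.

Our results have three limitations. First, the logarithmic rates use bounded outcomes: under fourth moment conditions alone, Chen et al. (2025) show that $\sqrt T$ cannot be improved. Second, Theorem 8 concerns adaptive AIPW designs and does not cover every possible estimator. Third, the finite-class design takes time linear in $N$, so the nonparametric versions are not polynomial-time algorithms.

## Appendix A. Proof of Theorem 3

We first compare the forecast costs of two allocations.

**Lemma 10** *Let $\pi\in\mathcal P_\alpha$, $p=p^\varepsilon(s)$, $\kappa=\min\{\alpha,\varepsilon\}$ and $\zeta_k=b_k/p_k-b_k/\pi_k$. Put $\omega=2$ if $\alpha<\varepsilon$, and $\omega=1-\alpha/\varepsilon$ otherwise. Then*

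$$\sum_kb_ks_k\zeta_k+\frac\kappa2\sum_kb_ks_k\zeta_k^2\le\omega\,(J_s^\varepsilon-J_s^0).$$

**Proof** Direct calculation gives

$$J_s(p)+J_s(\pi)-2J_s\Big(\frac{p+\pi}2\Big)=\sum_ks_k\zeta_k^2\frac{p_k\pi_k}{p_k+\pi_k}\ge\frac\kappa2\sum_kb_ks_k\zeta_k^2.$$

Also $\sum_kb_ks_k\zeta_k=J_s(p)-J_s(\pi)$, and $(p+\pi)/2\in\mathcal P_{(\alpha+\varepsilon)/2}$. The left side of the claim is therefore at most $2(J_s^\varepsilon-J_s^{(\alpha+\varepsilon)/2})$.

If $\alpha<\varepsilon$, we use $J_s^{(\alpha+\varepsilon)/2}\ge J_s^0$. Suppose that $\alpha\ge\varepsilon$. The function $a\mapsto J_s^a$ is convex, because $J_s$ is convex and the constraint $p\ge ab$ is linear in $(p,a)$. Hence

$$J_s^{(\alpha+\varepsilon)/2}-J_s^\varepsilon\ge\frac{\alpha-\varepsilon}{2\varepsilon}(J_s^\varepsilon-J_s^0),$$

which gives the claim. ∎

Fix $e=(\pi,f)$ with $\alpha=\alpha_e$. We bound the regret of one round, then of one phase, and then sum over phases.

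**One round.** We drop the index $t$ and the argument $x_t$. Put $r=y-m$, $u_k=r_k^2$ and $\Delta=f-m$. Let $\xi_k=[\mathbf Q(\pi)\Delta]_k/b_k$ and $A=\Delta^\top\mathbf Q(\pi)\Delta$. Adding and subtracting $v(\pi,m)$ gives

$$v(p,m)-v(\pi,f)=\sum_kb_ku_k\zeta_k+\Big(2\sum_kb_k\xi_kr_k-A\Big).\tag{3}$$

Write $g_k=g_e(x,k,m)=\alpha\xi_k/2$ and $h_k=h_e(x,k,s)=\psi(\kappa\zeta_k)$, and define

$$X=\sum_kb_k(2g_kr_k-g_k^2),\qquad Y=\sum_kb_k\Big[h_k(u_k-s_k)-\frac{h_k^2}2(u_k+s_k)\Big].$$

We have $\xi_k=\langle c_k/b_k,\ c_k\Delta_k/\pi_k-\mathbf C\Delta\rangle$, and $c_k/b_k$ is a unit vector. Thus

$$\alpha\sum_kb_k\xi_k^2\le\sum_k\pi_k\|c_k\Delta_k/\pi_k-\mathbf C\Delta\|_2^2=A.$$

It follows that

$$\frac2\alpha X=2\sum_kb_k\xi_kr_k-\frac\alpha2\sum_kb_k\xi_k^2\ge2\sum_kb_k\xi_kr_k-A.\tag{4}$$

The function $\psi$ satisfies $\psi(z)-\psi(z)^2/2=z/8$ and $|\psi(z)|\le|z|/4$. Therefore

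$$Y=\sum_kb_k\Big[\Big(h_k-\frac{h_k^2}2\Big)(u_k-s_k)-h_k^2s_k\Big]\ge\frac\kappa8\sum_kb_k\Big[\zeta_k(u_k-s_k)-\frac\kappa2\zeta_k^2s_k\Big].\tag{5}$$

Combining (3), (4), (5) and Lemma 10, we obtain

$$v_t(p_t,m_t)-v_t(\pi(x_t),f(x_t))\le\frac2\alpha X_t+\frac8\kappa Y_t+\omega D_t.\tag{6}$$

**One phase.** Let $I_i$ be the set of rounds in phase $i$, and let $P_i=\mathbb P(I_i\neq\emptyset)$. The event $\{t\in I_i\}$ is determined before round $t$. We write $\varepsilon_i,\kappa_i,\omega_i$ for the parameters of this phase.

Expand the squares in Assumption 1 and discard the nonnegative terms $\widehat g^{\,2}$. Summing over the examples given to the first algorithm in phase $i$, we get

$$\sum(2g_er-g_e^2)\le\Lambda\,\mathbf 1\{I_i\ne\emptyset\}+\sum2\widehat g\,r.\tag{7}$$

Given the past and $(m_t,s_t)$, arm $k$ is drawn and passed to this algorithm with probability exactly $\varepsilon_ib_k$. The left side of (7) thus has expectation $\varepsilon_i\mathbb E\sum_{t\in I_i}X_t$. Given the past, a round $t\in I_i$ contributes to the last sum in expectation

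$$2\varepsilon_i\,\mathbb E\sum_kb_k\widehat g(x_t,k,m_t)(y_{tk}-m_{tk})\le\frac1T,$$

by Lemma 1. Since $\mathbb E|I_i|\le TP_i$ and $\Lambda\ge1$, we conclude that $\varepsilon_i\mathbb E\sum_{t\in I_i}X_t\le2\Lambda P_i$.

For the second algorithm, arm $k$ is passed with probability $\varepsilon_ib_k(u_k+s_k)/2$, and its label is $(u_k-s_k)/(u_k+s_k)$. The left side of the analogue of (7) therefore has expectation $\varepsilon_i\mathbb E\sum_{t\in I_i}Y_t$. A round contributes $\varepsilon_i\mathbb E\sum_kb_k\widehat h(x_t,k,s_t)(u_{tk}-s_{tk})$ to the last sum. The vector $u_t\in[0,1]^K$ is fixed before $s_t$ is sampled, so Lemma 1 applies again. It gives $\varepsilon_i\mathbb E\sum_{t\in I_i}Y_t\le2\Lambda P_i$.

Substituting both bounds into (6) and using $\kappa_i\le\alpha$, we obtain

$$V-V(e)\le\sum_i\Big(\frac{20\Lambda P_i}{\kappa_i\varepsilon_i}+\omega_i\,\mathbb E\sum_{t\in I_i}D_t\Big).\tag{8}$$

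**All phases.** Let $i_*$ be the first index with $\varepsilon_{i_*}\le\alpha/2$, so that $\varepsilon_{i_*}>\alpha/4$. For $i\ge i_*$ we have $\omega_i\le-1$. Phase $i+1$ starts only if phase $i$ reaches its threshold, and $D_t\ge0$. Hence

$$\omega_i\,\mathbb E\sum_{t\in I_i}D_t\le-\frac{80\Lambda P_{i+1}}{\varepsilon_i^2}=-\frac{20\Lambda P_{i+1}}{\kappa_{i+1}\varepsilon_{i+1}}\qquad(i\ge i_*).$$

This cancels the first term in (8) for every phase after $i_*$. For $i\le i_*$ we have $\kappa_i\ge\varepsilon_{i_*}$, so the first terms of these phases sum to at most $40\Lambda/\varepsilon_{i_*}^2\le640\Lambda/\alpha^2$.

Finally, $\omega_i$ is positive only when $\varepsilon_i>\alpha$, and it then equals 2. Since $D_t\le1$, we always have $\sum_{t\in I_i}D_t\le81\Lambda/\varepsilon_i^2$. These terms sum to at most $162\cdot\frac43\Lambda/\alpha^2=216\Lambda/\alpha^2$. The total is at most $856\Lambda/\alpha^2$. ∎

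## Appendix B. Proofs of Corollaries 4, 5 and 7

We use two published bounds for online least squares with labels and functions in $[-1,1]$.

- Against $n$ functions, exponential weights has regret at most $8\log n$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3).
- If a class has sup-norm metric entropy $O(\delta^{-a})$ with $0<a<2$, regret $O(T^{a/(a+2)})$ is attainable (Gaillard and Gerchinovitz, 2015).

Bounds for horizon $T$ extend to shorter sequences by padding with label zero at an extra input where all functions vanish. Clipping predictions to $[-1,1]$ never increases their error.

The next lemma shows that rounding a rule and giving it overlap together cost only $O(\delta)$ per unit.

**Lemma 11** *Let $e=(\pi,f)$ and $(\pi',f')$ be $\delta$-close bounded rules, with $\delta\le1/2$. The rule $e''=\big((\pi'+2\delta b)/(1+2\delta),\,f'\big)$ has overlap $\delta$ and satisfies $V(e'')\le(1+2\delta)V(e)+6\delta T$.*

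**Proof** The overlap is at least $2\delta/(1+2\delta)\ge\delta$. Fix a round, and let $r=y-f$ and $r'=y-f'$. The propensities of $e''$ are at least $(\pi_k+\delta b_k)/(1+2\delta)$. By the Cauchy–Schwarz inequality,

$$\frac{b_k^2(|r_k|+\delta)^2}{\pi_k+\delta b_k}\le\frac{b_k^2r_k^2}{\pi_k}+\delta b_k.$$

Moreover $\|\mathbf Cr\|_2\le1$ and $\|\mathbf C(r-r')\|_2\le\delta$, so $\|\mathbf Cr'\|_2^2\ge\|\mathbf Cr\|_2^2-2\delta$. If $v$ is the variance of $e$ in this round, that of $e''$ is at most

$$(1+2\delta)(v+\|\mathbf Cr\|_2^2+\delta)-\|\mathbf Cr\|_2^2+2\delta\le(1+2\delta)v+6\delta.\qquad∎$$

**Proof of (2).** Apply Lemma 11 to each member of a $\delta$-cover. Add the rule $e_0$ with $\pi=b$ and $f_k=1/2$, which has overlap one and $V(e_0)\le T$. For every $e\in\mathcal E$, one of these $N(\delta)+1$ rules has variance at most $V(e)+8\delta T$: take $e_0$ if $V(e)>T$, and $e''$ otherwise. Theorem 3 with exponential weights now gives (2). ∎

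**Proof of Corollary 4.** Take $\delta=\frac12(\log N/T)^{1/3}$, and use $\mathcal E$ as its own cover in the preceding construction. Add the original rules with $\alpha_e>0$. There are at most $2N+1$ rules in total, so $\Lambda\lesssim\log N$. Theorem 3 gives both bounds. ∎

**Proof of Corollary 5.** Run exponential weights on the tests $\mathbf 1\{x\in G\}g_e$ and $\mathbf 1\{x\in G\}h_e$. Since $\varepsilon=\alpha$, we have $\omega=0$ in (6). The one-phase argument of Appendix A bounds the expected sums of $X_t$ and of $Y_t$ over $\{t:x_t\in G\}$ by $2\Lambda/\alpha$ each. The regret on $G$ is thus at most $20\Lambda/\alpha^2$, with $\Lambda\lesssim\log(2N|\mathcal G|)$. ∎

**Proof of the rates in Corollary 7.** The sup-norm entropy of $\mathcal H$ is $O(\delta^{-d/\nu})$ (Kolmogorov and Tikhomirov, 1959). Taking $\delta=\frac12T^{-\nu/(3\nu+d)}$ in (2) gives the first rate.

For $\mathcal E^\alpha_{\mathcal H}$, assign $\alpha_e=\alpha$ to every rule. Both tests are then Lipschitz in $(\pi,f)$, uniformly over their inputs and over $\varepsilon$. The test classes therefore have entropy $O(\delta^{-d/\nu})$. For $\nu>d/2$, Assumption 1 holds with $\Lambda=O(T^{d/(2\nu+d)})$, and Theorem 3 gives the second rate. ∎

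## Appendix C. Proof of Corollary 6

Let $\mathcal E$ contain all rules with constant $\pi$ and linear predictors whose coefficient vectors have norm at most $W$. We run separate regression algorithms for each arm, so their regrets add.

Put $a_{kj}=\langle c_k,c_j\rangle/b_k$, so that $\sum_j|a_{kj}|\le1$. Then

$$g_e(x,k,m)=\frac{\alpha b_k}{2\pi_k}(f_k(x)-m_k)-\frac\alpha2\sum_ja_{kj}(f_j(x)-m_j).\tag{9}$$

This is linear in the feature vector $(x/R,\ m_k,\ \sum_ja_{kj}m_j)\in\mathbb R^{d+2}$, whose squared norm is at most 3. Its coefficient vector $w$ has $\|w\|_2\le1+RW$.

For such features and labels in $[-1,1]$, the Vovk–Azoury–Warmuth forecaster with penalty $\lambda$ has regret at most $\lambda\|w\|_2^2+(d+2)\log(1+3T/\lambda)$ (Cesa-Bianchi and Lugosi, 2006, Theorem 11.8). We take $\lambda=(1+RW)^{-2}$.

For fixed $k$, the test $h_e$ has the form $\psi(w_1z-w_2)$. Here $z=\varepsilon b_k/p_k^\varepsilon(s)\in[0,1]$ is known, and $w_1,w_2\in[0,1]$. The function $\psi$ is 1-Lipschitz on $[-1,1]$. Exponential weights on a grid of spacing $1/T$ in $(w_1,w_2)$ therefore has regret $O(\log T)$.

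Assumption 1 thus holds with $\Lambda\lesssim L$, and both algorithms run in polynomial time. Theorem 3 applied to $\pi^*$ and the least squares predictors gives the first bound.

For the second bound, replace $\pi^*$ by $(1-\delta)\pi^*+\delta b$ with $\delta\le1/2$. This rule has overlap $\delta$. Since $\sigma_k\le1$, its variance is at most $V^*+2\delta T$. We conclude by taking $\delta=\min\{1/2,(L/T)^{1/3}\}$. ∎

## Appendix D. Proof of Theorem 8

Fix $a\in(0,1/8]$ and $M\le T$ distinct covariate values, which we call strata. For $\rho\in\{a,2a\}$, let $\mu_\rho\le1/2$ be the mean of the Bernoulli distribution with standard deviation $\rho/(2(1-\rho))$. Then $\mu_a<\mu_{2a}\le4a^2$.

Each vector $(\rho_1,\dots,\rho_M)\in\{a,2a\}^M$ defines a rule that uses $\pi=(1-\rho_j,\rho_j)$ and $f=(1/2,\mu_{\rho_j})$ in stratum $j$. These $2^M$ rules have overlap $2a$.

**Lemma 12** *Every design has worst-case regret at least $\frac1{1280}\min\{M/a^2,\ aT\}$ against these rules.*

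**Proof** Assign at least $T/(2M)$ units to each stratum. Draw the $\rho_j$'s independently and uniformly. Given them, draw all potential outcomes independently, from Bernoulli$(1/2)$ for arm 1 and from Bernoulli$(\mu_{\rho_j})$ for arm 2. It suffices to bound the expected regret against the rule indexed by the true $\rho_j$'s.

Consider a round with parameter $\rho$ and outcome standard deviations $\sigma_1=1/2$ and $\sigma_2$, so that $\rho=\sigma_2/(\sigma_1+\sigma_2)$. Given the past and the design's choices, the expectation of $v_t$ is at least $\frac14\sum_k\sigma_k^2(1/p_{tk}-1)$. Equality holds when the predictions equal the means. With $p=p_{t2}$, the expected regret of the round is therefore at least

$$\frac{(\sigma_1+\sigma_2)^2}4\cdot\frac{(p-\rho)^2}{p(1-p)}\ge\frac{(p-\rho)^2}{16p}\ge0.\tag{10}$$

The quantity $(p-a)^2+(p-2a)^2$ is at least $p^2/5$ and at least $0.3ap$. Hence the right sides of (10) for $\rho=a$ and $\rho=2a$ sum to at least $(p+a)/160$.

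Fix $j$ and all parameters other than $\rho_j$. Couple the runs with $\rho_j=a$ and $\rho_j=2a$ by using the same design randomness and a monotone coupling of the outcomes. They agree until the first round of stratum $j$ in which arm 2 is drawn and returns 1 in the second run.

Let $\chi$ be the probability that such a round occurs. Let $I$ consist of the rounds of stratum $j$ up to and including it, or of all rounds of that stratum if it does not occur. Then

$$\chi=\mu_{2a}\,\mathbb E\sum_{t\in I}p_{t2},\qquad\mathbb E|I|\ge(1-\chi)\frac T{2M}.$$

The regrets of the two runs in stratum $j$ thus sum to at least

$$\frac1{160}\Big(\frac\chi{4a^2}+\frac{(1-\chi)aT}{2M}\Big)\ge\frac1{640}\min\Big\{\frac1{a^2},\frac{aT}M\Big\}.$$

Averaging over the parameters and summing over $j$ proves the lemma. ∎

**Part (a).** Take $M=\lfloor\log_2N\rfloor$ and $a=\max\{\alpha/2,\ (M/T)^{1/3}/8\}$. Then $aT\ge M/(512a^2)$. Lemma 12 gives regret $\gtrsim M/a^2$, which is the claimed bound.

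**Part (b).** Place the strata on a regular grid of $M$ points in $[0,1]^d$. Choose rescaled copies $\phi_j$ of a smooth bump, with disjoint supports, values in $[0,1]$, and value one at the grid points. There is $a_0=a_0(\nu,d)\in(0,1/16]$ with the following property: a constant plus $\sum_jw_j\phi_j$ lies in $\mathcal H$ whenever it takes values in $[0,1]$ and $\max_j|w_j|\le a_0M^{-\nu/d}$.

Take $M=\lfloor T^{1/(3\nu+d)}\rfloor^d$ and $a=a_0M^{-\nu/d}$. Since $\mu_{2a}-\mu_a\le a$, the rules of Lemma 12 extend to members of $\mathcal E_{\mathcal H}$. Both $M/a^2$ and $aT$ have order $T^{(2\nu+d)/(3\nu+d)}$.

**Part (c).** Give both arms the same outcome $y$. Then

$$v(p,m)=\frac{(y-\bar m)^2}{4p_1p_2}\ge(y-\bar m)^2,\qquad\bar m=p_2m_1+p_1m_2.\tag{11}$$

The rule with $\pi=(1/2,1/2)$ and $f_1=f_2=f$ has overlap one and variance $(y-f(x))^2$. Neyman regret is therefore at least the squared-error regret of the predictions $\bar m_t$.

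Take $M=\lceil T^{1/(2\nu+d)}\rceil^d$ and $a=a_0M^{-\nu/d}$, and spread the units evenly over the grid. Let $f=1/2+a\sum_j\pm\phi_j$ with independent uniform signs, and draw $y_t$ from Bernoulli$(f(x_t))$.

Flipping one sign changes the law of the data by Kullback–Leibler divergence at most $32\lceil T/M\rceil a^2\le64a_0^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The two possible means differ by $2a$, so $\mathbb E(\bar m_t-f(x_t))^2\ge a^2/2$ in every round. The expected regret is at least $Ta^2/2=\Omega(T^{d/(2\nu+d)})$. ∎

## Appendix E. Proof of Corollary 9

Let $\mathfrak R_T$ denote the unnormalized sequential Rademacher complexity. We use two known facts for classes with values in $[-1,1]$. If the sequential fat-shattering dimension is finite at every scale, then $\mathfrak R_T=o(T)$ (Rakhlin et al., 2015). For labels in $[-1,1]$, the minimax regret of online least squares is $\lesssim\mathfrak R_T$ (Rakhlin and Sridharan, 2014).

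**Sufficiency.** Add the constant function $1/2$ to $\mathcal F$. By (9), for fixed $k$ the test $g_e$ is a combination of $f_1,f_2,m_1,m_2$ with coefficients in $[-1,1]$. By subadditivity, these tests have complexity $\lesssim\mathfrak R_T(\mathcal F)+\sqrt T$. The tests $h_e$ are handled as in Appendix C. Assumption 1 therefore holds with $\Lambda=o(T)$.

Apply Lemma 11 with $(\pi',f')=(\pi,f)$, and use the rule $e_0$ as in the proof of (2). This gives regret at most $8\delta T+900\Lambda/\delta^2$ for every $\delta\in(0,1/2]$. It is $o(T)$ for $\delta=\min\{1/2,(\Lambda/T)^{1/3}\}$.

**Necessity.** Suppose that $\mathcal F$ $\delta$-shatters a tree of every depth $T$. At a node $(x_t,z_t)$, give both arms the outcome $y_t\sim\text{Bernoulli}(z_t)$, and turn right if $y_t=1$. By (11), the design has expected variance at least $\mathbb E(y_t-z_t)^2$ in this round.

The function associated with the realized path satisfies $|y_t-f(x_t)|\le|y_t-z_t|-\delta/2$ for all $t$. Its squared error is thus at most $(y_t-z_t)^2-\delta^2/4$. The expected regret is at least $\delta^2T/4$. ∎

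## References

Z. Borsos, A. Krause and K. Y. Levy. Online variance reduction for stochastic optimization. *COLT*, 2018.

A. Carpentier and R. Munos. Minimax number of strata for online stratified sampling given noisy samples. *ALT*, 2012.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

F. Chen, S. Ge, J. Qian and C. Harshaw.ig Sigmoid-FTRL: Design-based adaptive Neyman allocation for AIPW estimators. arXiv:2511.19905, 2025.

A. Chernov and V. Vovk. Prediction with expert evaluators' advice. *ALT*, 2009.

J. Dai, P. Gradu and C. Harshaw. Clip-OGD: An experimental design for adaptive Neyman allocation in sequential experiments. *NeurIPS*, 2023.

Differentially private adaptive Neyman allocation for sequential experiments. arXiv:2612.46313.

P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.

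S. Garg, C. Jung, O. Reingold and A. Roth. Oracle efficient online multicalibration and omniprediction. *SODA*, 2024.

V. Gupta, C. Jung, G. Noarov, M. M. Pai and A. Roth. Online multivalid learning: Means, moments, and prediction intervals. *ITCS*, 2022.

M. Kato, T. Ishihara, J. Honda and Y. Narita. Efficient adaptive experimental design for average treatment effect estimation. Preprint, 2020.

A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 1959.

J. Li, D. Simchi-Levi and Y. Zhao. Optimal adaptive experimental design for estimating treatment effect. arXiv:2410.05552, 2024.

J. Neyman. On the two different aspects of the representative method. *Journal of the Royal Statistical Society*, 1934.

G. Noarov, R. Fogliato, M. Bertran and A. Roth. Stronger Neyman regret guarantees for adaptive experimental design. arXiv:2502.17427, 2025.

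A. Rakhlin and K. Sridharan. Online non-parametric regression. *COLT*, 2014.

A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.

V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer and T. Sandholm. Expected variational inequalities. *ICML*, 2025.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
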